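# Uniform Local Projection Inference in State-Space Models With Autoregressive and Moving Average Unit Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lag-augmented local projections give confidence intervals that are robust to autoregressive unit roots. A fixed number of lags fails when persistence also enters through moving average terms. This paper replaces the lags by lags of a filtered series, with the filter chosen by forward stepwise regression. We prove that the usual heteroskedasticity-robust t-statistic is then asymptotically standard normal uniformly over linear state-space models whose autoregressive and moving average eigenvalues lie anywhere in the closed unit disc. The class allows cointegration, repeated and complex unit roots, cancelling roots, deterministic trends, fractional integration, and local misspecification. For a tuning exponent $\gamma\in(0,1/8)$, the unknown state dimension may be as large as $T^{\gamma/3}$ and the horizon as large as $T^\eta$, $\eta<1-8\gamma$. We assume a fixed number of observables, polynomially bounded system matrices and initial state, and stationary, weakly dependent, nondegenerate innovations that have all moments and are mean independent of their past and future. We also show that at horizons proportional to $T$, any t-statistic that is uniformly asymptotically normal in the Gaussian AR(1) model has a standard error that diverges at the unit root.

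*Keywords:* impulse response, local projection, long memory, state-space model, uniform inference.

## 1 Introduction

Local projections (Jordà, 2005) estimate an impulse response by regressing a future outcome on current variables and controls. Montiel Olea and Plagborg-Møller (2021, henceforth MOPM) showed that if the controls are lags of the data, the textbook confidence interval is valid uniformly over the persistence of the process and over horizons $h=o(T)$. Their theorem concerns a VAR of known order with at most one real near-unit root per variable. It also relies on a high-level condition on the sample second moments of the regressors.

Many economic processes are not of this kind. A linearized equilibrium model with unobserved states is a state-space system, and in general not a finite VAR (Fernández-Villaverde et al., 2007). A slow trend observed with noise has a moving average root close to one. Overdifferencing and model-based seasonal adjustment put such roots on the unit circle (Maravall, 1993). Aggregation produces long memory (Granger, 1980). In these cases, the error from truncating the lags can die out very slowly. Estimating a VARMA model brings its own nonstandard asymptotics, caused by cancelling roots (Andrews and Cheng, 2012) and moving average unit roots (Davis and Dunsmuir, 1996).

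This paper shows that one regression procedure handles all these cases. We pass the data through a scalar filter and use lags of the filtered series as controls. The filter is built one pole at a time, by minimizing the one-step residual variance. The same controls are used at every horizon, and the standard error is not adjusted for serial correlation or model selection.

Our main result is that the resulting t-statistic is uniformly asymptotically normal over nonexplosive state-space models in innovations form, including the boundary of the invertibility region. We restrict neither the multiplicity, nor the frequency, nor the separation of the roots, and we impose no condition on sample moments. The state dimension is unknown and may grow as a small power of $T$. Any horizon range $h\le T^\eta$ with $\eta<1$ is covered by a suitable choice of one tuning exponent. The number of observables is fixed, the system matrices are polynomially bounded, and the innovations satisfy the conditions of MOPM with all moments finite. To first order, the estimator behaves as if the innovations and the state were observed.

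Our second result shows that the horizon range cannot be extended to $h\propto T$. MOPM give evidence that their t-statistic is not normal at such horizons under a unit root. We prove that, already in the Gaussian AR(1) model, uniform normality then fails for every estimator and every standard error that does not diverge.

**Related Literature.** Xu (2026) extends MOPM to autoregressions of unknown and possibly infinite order, and allows martingale difference innovations, which are more general than ours. That theory requires an autoregressive representation, which does not exist under a moving average unit root. Montiel Olea et al. (2026) show that local projections tolerate moving average misspecification of order $T^{-\zeta}$, $\zeta>1/4$, around a VAR. Guo, Wang, and Xu (2026) study more efficient estimators on the parameter space of MOPM, also under local misspecification. Uniform results for finite-order autoregressions include Mikusheva (2012), Inoue and Kilian (2020), Holberg and Ditlevsen (2023), and Dufour and Wang (2024). To our knowledge, the published literature has no uniformly normal impulse response inference that allows arbitrary autoregressive and moving average roots on the unit circle.

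The proof borrows from several sources. The reversed martingale argument is from MOPM. Selection errors enter only through a product, as in Belloni, Chernozhukov, and Hansen (2014). Filtered regressors are classical in system identification (Wahlberg, 1991), and Qian and Wang (2011) select poles greedily in function approximation. We compare one greedy step with many, as Das and Kempe (2011) do, using an operator form of the Schur recursion (cf. Dewilde and Dym, 1981). Rashidinejad, Jiao, and Russell (2020) show that a few fixed filters suffice for prediction when the moving average eigenvalues are real, but not when they are complex. This is why our filter depends on the data. Our impossibility proof uses a limit experiment, in the tradition of Hirano and Porter (2012).

**Outline.** Section 2 explains the idea in an ARMA(1,1) model. Section 3 states the general theory. Section 4 treats horizons proportional to the sample size. Section 5 concludes. Proofs are in the appendices.

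## 2 Overview of the Results

**Model.** Let the $u_t$ be i.i.d. standard normal, and consider
$$y_t=\rho y_{t-1}+u_t-\theta u_{t-1},\qquad (\rho,\theta)\in[-1,1]^2,$$
with zero initial conditions. The impulse response at horizon $h\ge1$ is $\beta_h=(\rho-\theta)\rho^{h-1}$. The parameter space contains autoregressive unit roots, moving average unit roots, and the line $\rho=\theta$, on which neither parameter is identified.

**Lags as Controls.** Suppose $\rho=0$ and $\theta=1$. In a regression of $y_{t+1}$ on $y_t,\dots,y_{t-p}$, the first coefficient converges to $-(p+1)/(p+2)$, whereas $\beta_1=-1$. The standard error tends to zero. Hence the lag-augmented interval has limiting coverage zero for every fixed $p$.

**Filtered Lags as Controls.** Let $w_t=(1-\theta L)^{-1}y_t$, where $L$ is the lag operator. Then $w_t=\rho w_{t-1}+u_t$ and $y_t=u_t+(\rho-\theta)w_{t-1}$. Controlling for the single exponentially weighted sum $w_{t-1}$ therefore turns the regressor $y_t$ into the innovation $u_t$.

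We do not know $\theta$, and it cannot be estimated uniformly well. What matters, however, is only that the residualized regressor be close to $u_t$. Suppose its total squared error over the sample is $\kappa^2$. We show that the t-statistic is then perturbed by roughly $\kappa^2\sqrt{h/T}$.

**Choosing the Filter.** A general model needs many poles at unknown frequencies, and least squares over their locations is a nonconvex problem. Our key lemma says that if no single extra pole improves the fit much, then no small group of extra poles does either. Forward selection therefore cannot stall far from the true innovations, and it achieves $\kappa^2=O(T^{4\gamma})$.

## 3 General Theory for State-Space Models

### 3.1 Model and Inference Procedure

The $n$-dimensional data satisfy, for $t=1,\dots,T$,
$$y_t=Hs_t+\varepsilon_t,\qquad s_{t+1}=Fs_t+B\varepsilon_t,\qquad \varepsilon_t=u_t+\sum_{j=1}^{t-1}\alpha_ju_{t-j}.\tag{1}$$
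The initial state $s_1$ is nonrandom and unknown. The matrices $\alpha_j$ allow the state-space model to be only an approximation. Write $\vartheta=(F,B,H,s_1,\alpha)$ and
$$\Theta^\circ(z)=I+zH(I-zF)^{-1}B,\qquad \Theta(z)=\sum_{j\ge0}\Theta_jz^j=\Theta^\circ(z)\Big(I+\sum_{j=1}^{T-1}\alpha_jz^j\Big).$$
Let $\beta_j'$ be the first row of $\Theta_j$. The parameter of interest is the reduced-form impulse response $\nu'\beta_h$, for a given $\nu\in\mathbb R^n\setminus\{0\}$.

**Definition 1 (Parameter space).** Fix $\gamma\in(0,1/8)$ and $C_0\ge1$. Let $\mathcal M_T$ be the set of all $\vartheta$ such that:

1. the state dimension is at most $T^{\gamma/3}$, and $F,B,H,s_1$ have norm at most $T^{C_0}$;
2. all eigenvalues of $F$ and of $F-BH$ lie in the closed unit disc;
3. $\sum_j\|\alpha_j\|\le T^{2\gamma-1/2}$.

The eigenvalues of $F$ and $F-BH$ are the inverse autoregressive and moving average roots, respectively.

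**Filtered Controls.** Set $y_t=0$ for $t\le0$, $\iota_t=\mathbb 1(t=0)$, and $x_t=(y_t',\iota_t)'$. For a finite multiset $S\subset\mathbb C$ of *poles*, let $q_S(z)=\prod_{\lambda\in S}(1-\lambda z)$. If $S$ is closed under conjugation, define the real vector
$$X_t(S)=(w_{t-1}',\dots,w_{t-|S|}')',\qquad w_t=q_S(L)^{-1}x_t .$$
The filtered impulse $\iota_t$ absorbs initial conditions and deterministic terms. If $S$ consists of $p$ zeros, $X_t(S)$ contains $p$ lags of $y_t$ and dummies for the first $p$ dates.

Let $\hat u_t(S)$ be the OLS residual from regressing $y_t$ on $X_t(S)$ over $t=1,\dots,T$, and put
$$Q(S)=\log\det\sum_{t=1}^T\hat u_t(S)\hat u_t(S)'.$$
Choose an integer $K\asymp T^\gamma$, a number $M\asymp T^{1-3\gamma}$, and a threshold $0\le\bar g=O(1/M)$. The usual AIC and BIC penalties are allowed as thresholds. The candidate poles are
$$\mathcal G=\{0\}\cup\{e^{-1/m}\zeta:\ \zeta^T=1,\ m\in\{1,2,4,\dots\},\ m\le M\}.$$

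**Procedure.**

1. Start with $S$ equal to $p$ zeros, for any fixed $p\ge0$.
2. Find the $\lambda\in\mathcal G$ whose addition to $S$, together with $\bar\lambda$ if $\lambda$ is not real, lowers $Q$ the most. Stop if the reduction is at most $\bar g$. Otherwise add it, and repeat while $|S|<K$. Poles may be repeated. Call the result $\hat S$.
3. Regress $y_{1,t+h}$ on $y_t$ and $X_t(\hat S)$ over $t=1,\dots,N$, where $N=T-h$. Let $\hat\beta_h$ be the coefficient on $y_t$, and $\hat\xi_t$ the residual.

Let $\tilde u_t$ be the residual from regressing $y_t$ on $X_t(\hat S)$ over $t=1,\dots,N$, and let $\hat\Sigma=N^{-1}\sum_t\tilde u_t\tilde u_t'$. The Eicker–Huber–White standard error is
$$\hat s_h=\frac1N\Big\{\nu'\hat\Sigma^{-1}\Big(\sum_{t=1}^N\hat\xi_t^2\tilde u_t\tilde u_t'\Big)\hat\Sigma^{-1}\nu\Big\}^{1/2}.$$
Step 2 requires $O(KT\log T)$ linear regressions.

### 3.2 Assumptions

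The dimension $n$ and the law of $\{u_t\}$ are fixed. Let $\mathcal F_t=\sigma(u_s:s\le t)$ and $\Sigma=E(u_tu_t')$.

**Assumption 1.** The process $\{u_t\}$ is strictly stationary, with $E(u_t\mid u_s,\ s\ne t)=0$.

**Assumption 2.** All moments of $u_t$ are finite. There is $c_u>0$ such that $E(u_tu_t'\mid\mathcal F_{t-1})\succeq c_uI$. The joint cumulants of $\{u_t\otimes u_t\}$ of orders two to four are absolutely summable.

These are Assumptions 1 and 2 of MOPM, except that they require only eight moments.

### 3.3 Main Result

Define the forecast error and its scale,
$$\xi_t=\sum_{j=0}^{h-1}\beta_j'u_{t+h-j},\qquad\sigma_h^2=\sum_{j=0}^{h-1}\|\beta_j\|^2 .$$

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $0\le\eta<1-8\gamma$.*

*(i) Uniformly over $\vartheta\in\mathcal M_T$ and $1\le h\le T^\eta$,*
$$\hat\beta_h-\beta_h=\Sigma^{-1}\frac1N\sum_{t=1}^N\xi_tu_t+o_p\big(\sigma_hT^{-1/2}\big).$$

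*(ii) With $\Phi$ the standard normal distribution function,*
$$\sup_{\vartheta\in\mathcal M_T}\ \sup_{1\le h\le T^\eta}\ \sup_{x\in\mathbb R}\ \Big|P_\vartheta\Big(\frac{\nu'(\hat\beta_h-\beta_h)}{\hat s_h}\le x\Big)-\Phi(x)\Big|\to0 .$$

*Proof.* See Appendix A.

Thus the interval with normal critical values has exact limiting coverage, uniformly over the model and the horizon.

**Remarks.**

1. For large $T$, $\mathcal M_T$ contains all VARMA models with bounded orders and coefficients whose two lag polynomials have no determinantal zeros in the open unit disc. Take $F$ and $F-BH$ to be the two companion matrices. This includes the parameter space of MOPM, arbitrary cointegration, and higher-order and seasonal integration. The system need not be minimal or identified.

2. Means, polynomial trends, and sinusoids of unknown frequency are covered by adding states with zero rows in $B$. The researcher does not have to specify them.

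3. Appendix C shows that $\mathcal M_T$ contains fractionally integrated VARMA processes with memory parameters in any bounded set. It also contains averages of AR(1) filters under arbitrary distributions of the root on $[0,1]$.

4. For fixed $h$, taking $\gamma$ close to $1/8$ permits misspecification of order $T^{-\zeta}$ for any $\zeta>1/4$. The range in Montiel Olea et al. (2026) therefore remains available around every system in Definition 1.

5. The leading term in part (i) is the one MOPM obtain for lag augmentation in a correctly specified VAR. In their model, the added robustness has no first-order cost in precision.

6. Proposition 1 does not contain the theorem of MOPM. On their smaller parameter space, and under their high-level condition, they need fewer moments and reach all horizons $h=o(T)$.

## 4 Horizons Proportional to the Sample Size

The next result applies to any estimator and any standard error, including randomized ones.

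**Proposition 2.** *Let $y_t=\rho y_{t-1}+u_t$, with $y_0=0$ and i.i.d. standard normal $u_t$. Let $h_T/T\to r\in(0,1)$. Suppose statistics $\tilde\beta_T$ and $\tilde s_T>0$ satisfy*
$$\frac{\tilde\beta_T-\rho^{h_T}}{\tilde s_T}\xrightarrow{d}N(0,1)\quad\text{under }\rho=1+c/T,$$
*for every $c$ in some nondegenerate interval contained in $(-\infty,0]$. Then $\tilde s_T\to\infty$ in probability under $\rho=1$.*

*Proof.* See Appendix B.

Since the impulse response lies in $[-1,1]$, such a standard error is uninformative. The proposition concerns t-statistics with normal limits. It does not rule out inverting other tests, as in Mikusheva (2012).

## 5 Conclusion and Directions for Future Research

Local projections do not need an autoregressive representation to be robust to persistence. Under the conditions of Proposition 1, a small number of filtered controls gives normal inference whether the persistence is autoregressive, moving average, or fractional.

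The results are asymptotic. The exponents have not been optimized, and we offer no finite-sample evidence on the choice of $K$ and $M$. It would be useful to weaken the moment condition, to close the gap between horizons $T^\eta$ and $o(T)$, and to treat structural responses and simultaneous bands.

## Appendix A: Proof of Proposition 1

**Notation.** It suffices to consider arbitrary sequences $\vartheta\in\mathcal M_T$ and $h\le T^\eta$. Put
$$d=\lfloor T^{\gamma/3}\rfloor,\qquad\kappa=T^{2\gamma},\qquad\sigma=\sigma_h\ge1,$$
and pad the state with zeros to dimension $d$. Let $\tau$ be the power of two in $[12KM,24KM)$, so that $\tau\asymp T^{1-2\gamma}$. Fix $0<\delta<\min\{\gamma/2,(1-8\gamma-\eta)/2\}$. Then
$$\kappa^2T^\delta\sqrt h=o(\sqrt T).\tag{2}$$
Constants $c,C$ may change between uses but do not depend on $T,\vartheta,h,S$. All statements are for large $T$. A quantity is *moderate* if its norm is at most $\exp(Cd\log T)$.

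Sequences are indexed by $t=0,\dots,T$ and vanish at earlier dates. When filtering, we set $u_t=\varepsilon_t=0$ for $t\le0$. We write $\|v\|$ for the Euclidean norm of a sequence, and $\|v\|_N$ for its norm up to date $N$. Vector sequences are also treated as matrices with one row per date. For a power series, $\|\psi\|^2=\sum_j\|\psi_j\|^2$. A prime denotes the transpose and a star the conjugate transpose.

Let $\bar\varepsilon_t=(\varepsilon_t',\iota_t)'$, $\bar H=(H',0)'$, and $\bar B=(B,s_1)$. Then $x=\Lambda(L)\bar\varepsilon$, where
$$\Lambda(z)=I+z\bar H(I-zF)^{-1}\bar B,\qquad\Lambda(z)^{-1}=I-z\bar H\{I-z(F-BH)\}^{-1}\bar B.$$
Let $a(z)=\det(I-zF)$ and $b(z)=\det\{I-z(F-BH)\}$. Both $a\Lambda$ and $b\Lambda^{-1}$ are polynomials of degree at most $d$.

The coefficients of $\Lambda$ and $\Lambda^{-1}$ up to lag $T$ are moderate. To see this, write $F$ or $F-BH$ in Schur form as a diagonal contraction plus a strictly triangular matrix. When a power is expanded, every product with $d$ or more strictly triangular factors vanishes.

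Define the complex spaces
$$W_S=\{\psi(L)'x:\ \psi=\pi/q_S,\ \deg\pi\le|S|\},$$
$$V_S=\{\psi(L)'x:\ \psi=\pi/q_S,\ \deg\pi\le|S|,\ \pi(0)=0\},$$
where $\pi$ is a vector polynomial. They increase with $S$, and the controls $X(S)$ span $V_S$. Writing $+$ for the union of multisets,
$$W_S=\operatorname{span}(x)+V_S,\qquad V_{S+\lambda}=(1-\lambda L)^{-1}LW_S.\tag{3}$$
Finally, let $f_t=y_{1,t+h}-\beta_h'y_t-\xi_t$ for $1\le t\le N$, and $f_t=0$ otherwise. This variable is $\mathcal F_{t-1}$-measurable.

**Proof.** The argument uses the lemmas below, and its bounds hold with probability tending to one. Restrict all sequences to dates $1,\dots,N$. Let $\Pi$ be the projection on the selected controls, and define
$$\Delta^u=(I-\Pi)(y-u)-\Pi u,\qquad\Delta^\xi=(I-\Pi)f-\Pi\xi .$$
Then $\tilde u=u+\Delta^u$, and the Frisch–Waugh theorem gives
$$\hat\beta_h-\beta_h=(\tilde u'\tilde u)^{-1}(u+\Delta^u)'(\xi+\Delta^\xi).\tag{4}$$

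By Lemma A.4(i), the projection of a moderate sequence on the controls has a moderate filter. Hence Lemma A.5 applies to the columns of $\Pi u$, $\Pi\xi$, $\Delta^u$, and $\Delta^\xi$. In particular,
$$\|\Pi\xi\|^2=\xi'\Pi\xi\le\kappa\sqrt h\,\sigma(\|\Pi\xi\|+1),$$
so $\|\Pi\xi\|\le2\kappa\sqrt h\,\sigma$. Likewise $\|\Pi u\|\le C\kappa$. Since $(I-\Pi)(y-u)=(I-\Pi)(\hat u(\hat S)-u)$, Lemmas A.7 and A.8 yield
$$\|\Delta^u\|\le C\kappa,\qquad\|\Delta^\xi\|\le C\kappa T^\delta\sqrt h\,\sigma.\tag{5}$$
By Lemma A.5 and (5), each of $u'\Delta^\xi$, $\Delta^{u\prime}\xi$, and $\Delta^{u\prime}\Delta^\xi$ has norm at most $C\kappa^2T^\delta\sqrt h\,\sigma$. By (2), this is $o(\sqrt T\sigma)$. Moreover, $\hat\Sigma\to_p\Sigma$ by (5) and Assumption 2, and $u'\xi=O_p(\sqrt T\sigma)$ by Lemma A.1. Part (i) now follows from (4).

Next, $\hat\xi-\xi=\Delta^\xi-\tilde u(\hat\beta_h-\beta_h)$ has norm $O_p(\kappa T^\delta\sqrt h\,\sigma)$. Lemma A.3(a) gives $\max_t\|u_t\|\le T^\delta$ and $\max_t|\xi_t|\le T^\delta\sqrt h\,\sigma$. Therefore
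$$\Big(\sum_t\|\hat\xi_t\tilde u_t-\xi_tu_t\|^2\Big)^{1/2}\le\|\hat\xi-\xi\|\max_t\|\tilde u_t\|+\|\Delta^u\|\max_t|\xi_t|=o_p(\sqrt T\sigma).$$
With $\Omega$ as in Lemma A.1, it follows that $N\hat s_h^2/\sigma^2=\nu'\Sigma^{-1}\Omega\Sigma^{-1}\nu+o_p(1)$. Part (ii) follows from part (i), Lemma A.1, and Pólya's theorem. ∎

We repeatedly use a consequence of the Burkholder and Minkowski inequalities. For martingale differences $m_t$ and $q\ge2$,
$$\Big\|\sum_tm_t\Big\|_{L^q}\le C_q\Big(\sum_t\|m_t\|_{L^q}^2\Big)^{1/2}.\tag{6}$$

**Lemma A.1 (Central limit theorem).** *Let $\Omega=E(\xi_t^2u_tu_t')/\sigma^2$. Then $cI\preceq\Omega\preceq CI$, and*
$$\frac1{N\sigma^2}\sum_{t=1}^N\xi_t^2u_tu_t'-\Omega\xrightarrow{p}0,\qquad\frac{\Omega^{-1/2}}{\sqrt N\sigma}\sum_{t=1}^N\xi_tu_t\xrightarrow{d}N(0,I).$$

*Proof.* By (6), all moments of $\xi_t/\sigma$ are bounded. Also $E(\xi_t^2\mid\mathcal F_t)\ge c_u\sigma^2$. These facts give the bounds on $\Omega$.

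Write $\xi_t^2=D_t+R_t$, with $D_t=\sum_{\ell=1}^h(\beta_{h-\ell}'u_{t+\ell})^2$. The matrix $R_tu_tu_t'$ is $\mathcal F_{t+h}$-measurable and has mean zero given $\mathcal F_t$. The entries of its sample average thus have variance $O(\sigma^4h/N)$.

For $D_t$ we use the lemma in the corrigendum to MOPM. It states that if $Z_t$ is strictly stationary, with eight moments and summable cumulants up to order four, then $\sum_m|\operatorname{Cov}(Z_{i,m+\ell}Z_{j,m},Z_{i,\ell}Z_{j,0})|$ is bounded uniformly in $\ell,i,j$. Taking $Z_t=u_t\otimes u_t$ and summing over $\ell$, the entries of the average of $D_tu_tu_t'$ have standard deviation $O(\sigma^2/\sqrt N)$. This proves the first limit.

By Assumption 1, $E(\xi_tu_t\mid u_s,\ s>t)=0$. The scores are therefore martingale differences in reversed time. Their normalized fourth moments are bounded, and the first limit controls their sum of squares. The martingale central limit theorem (McLeish, 1974) and the Cramér–Wold device give the second limit. ∎

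**Lemma A.2 (Rational filters).** *Let $m\ge1$. Let $\psi=\pi/q_S$, where $\deg\pi\le k$, $|S|\le k$, and all points of $S$ have modulus at most $e^{-1/m}$.*

*(i) $\sum_{j>4km}\|\psi_j\|\le\sqrt{2m}\,e^{-k/2}\|\psi\|$.*

*(ii) Let $J$ be a power of two. Let $c_1,c_2,\dots$ be row vectors such that the Hankel matrix $(c_{i+j+1})_{0\le i,j<l}$ has operator norm at most $c_*\sqrt l$ for $l=1,2,4,\dots,J$. Then*
$$\Big|\sum_{j=1}^Jc_j\psi_j\Big|\le c_*\sqrt k\,(1+\log_2J)\|\psi\|+c_*\sqrt J\sum_{j>J}\|\psi_j\|.$$

*(iii) Let $\chi(z)$ be $a(z)/a(e^{-1/m}z)$ or $b(z)/b(e^{-1/m}z)$. Then $\chi(0)=1$ and $\sup_{|z|\le1}|\chi(z)|\le e^{d/m}$. If $m\ge d$, then $\|\chi-1\|^2\le7d/m$.*

*Proof.* (i) Pad $S$ with zeros to size $k$. Let $\mathcal B(z)=\prod_{\lambda\in S}(z-\bar\lambda)/(1-\lambda z)$ and $R=e^{1/(2m)}$. The function $\psi/\mathcal B$ is holomorphic on $|z|\ge1$, including infinity, and $|\mathcal B|=1$ on the unit circle. Its mean square on $|z|=R$ is thus at most $\|\psi\|^2$. On $|z|=R$, each factor of $\mathcal B$ has modulus at most
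$$\frac{R-|\lambda|}{1-R|\lambda|}\le R+1+R^{-1}\le4.$$
Hence $\sum_je^{j/m}\|\psi_j\|^2\le16^k\|\psi\|^2$. Now apply Cauchy–Schwarz and $4e^{-2}<e^{-1/2}$.

(ii) The coefficients $\psi_j$, $j>k$, obey a scalar recursion of order $k$. So the Hankel matrix $(\psi_{i+j+1})_{0\le i,j<l}$ has rank at most $k$. Its Frobenius norm is at most $\sqrt l\|\psi\|$. Put $n_l(j)=\max\{0,\min(j,2l-j)\}$. The sum $\sum_jn_l(j)c_j\psi_j$ is the trace of the product of the two Hankel matrices, so its modulus is at most $c_*l\sqrt k\|\psi\|$.

Consider the weight $n_J(j)/J+\sum_{l=1,2,4,\dots,J/2}n_l(j)/(2l)$. It equals one at $j=1,2,4,\dots,J$ and is linear between these points. It lies in $[0,1]$ for $J<j<2J$ and vanishes thereafter. Since $\|c_j\|\le c_*\sqrt J$ for $j<2J$, the claim follows.

(iii) For $|w|\le1$ and $0<r<1$, we have $|1-w|/|1-rw|\le2/(1+r)\le1/r$. Apply this to each of the $d$ factors of $\chi$. Finally, $\|\chi-1\|^2=\|\chi\|^2-1\le e^{2d/m}-1$. ∎

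**Lemma A.3 (Innovations).** *There is an event, depending only on $\{u_t\}$ and with probability tending to one, on which the following hold.*

*(a) $\max_{t\le T}\{\|u_t\|^2+E(\|u_t\|^2\mid\mathcal F_{t-1})\}\le T^{2\delta}$ and $cTI\preceq u'u\preceq CTI$.*

*(b) For every interval $\mathcal T\subset\{1,\dots,T\}$ and every $\omega$, $\|\sum_{t\in\mathcal T}u_te^{it\omega}\|\le CT^\delta|\mathcal T|^{1/2}$.*

*(c) For every complex vector polynomial $\phi$ of degree at most $\tau$, $\sum_{T/4<t\le T/2}|\phi(L)'u_t|^2\ge cT\|\phi\|^2$.*

*On this event, (b) and (c) also hold for $\varepsilon$.*

*Proof.* Part (a) follows from Markov's inequality and the law of large numbers. For (b), use (6) with $q$ large and a union bound over intervals and a frequency grid of mesh $T^{-4}$. Part (a) controls the error between grid points. By Parseval's identity, (b) implies, for every filter $\phi$,
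$$\|\phi(L)'(u\mathbb 1_{\mathcal T})\|\le CT^\delta|\mathcal T|^{1/2}\|\phi\|.\tag{7}$$

For (c), let $u^\dagger$ equal $u$ on $(T/4,T/2]$ and zero elsewhere. Then $\|\phi(L)'u^\dagger\|^2$ is a block Toeplitz form in the coefficients of $\phi$. With probability tending to one, its diagonal blocks are at least $cTI$. Its off-diagonal part has norm at most
$$2\sup_\omega\Big\|\sum_tu_t^\dagger\Big(\sum_{j=1}^\tau e^{ij\omega}u_{t-j}^\dagger\Big)'\Big\|.$$
Applying (6) twice, with the same union bound, shows that this is at most $T^\delta\sqrt{T\tau}=o(T)$ with probability tending to one. The sequence $\phi(L)'u^\dagger$ differs from the restriction of $\phi(L)'u$ to $(T/4,T/2]$ by two boundary terms. Each involves $\tau$ consecutive innovations, so by (7) each has norm $o(\sqrt T)\|\phi\|$. This proves (c).

A Fourier sum of $\varepsilon$ is a combination of Fourier sums of $u$ over shifted intervals, with weights whose norms sum to at most two. This gives (b) for $\varepsilon$. Finally, (7) gives $\|\phi(L)'(\varepsilon-u)\|\le CT^{\delta}\kappa\|\phi\|=o(\sqrt T)\|\phi\|$, which yields (c) for $\varepsilon$. ∎

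From now on we work on this event. On it, $x$, $f$, and $\xi$ are moderate.

**Lemma A.4 (Geometry of the controls).** *Let $|S|\le2K$, with all points of modulus at most $e^{-1/M}$. Let $v=\psi(L)'x\in W_S$. Write $v=\phi(L)'\bar\varepsilon$ with $\phi=\Lambda'\psi$, and let $\phi^\varepsilon$ be the first $n$ components of $\phi$. Then:*

*(i) $\|\psi\|\le\exp(Cd\log T)\|v\|_{T/2}$;*

*(ii) $T\sum_{j\le h}\|\phi_j^\varepsilon\|^2\le C\|v\|^2$;*

*(iii) $|v_T|^2\le C(d/M)\|v\|^2$.*

*Part (ii) remains true if a constant vector is added to $\phi$ and $v$ is changed accordingly.*

*Proof.* Let $\chi(z)=a(z)/a(e^{-1/M}z)$, $\tilde\phi=\chi\phi$, and $\tilde v=\chi(L)v$. The factor $a$ cancels the poles of $\Lambda$. So $\tilde\phi$ satisfies the conditions of Lemma A.2 with $k=3K$ and $m=M$, also when a constant has been added to $\phi$. Hence
$$\sum_{j>\tau}\|\tilde\phi_j\|\le T^{-10}\|\tilde\phi\|,\qquad\|\tilde v\|_{T/2}\le2\|v\|_{T/2}.$$
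We have $\tilde v_t=\tilde\phi^\varepsilon(L)'\varepsilon_t+\tilde\phi_t^\iota$, where $\tilde\phi^\iota$ is the last component of $\tilde\phi$. Using Lemma A.3(c) on dates $(T/4,T/2]$, and (7) for $\varepsilon$ on dates $[0,\tau]$, we get
$$\sqrt T\|\tilde\phi^\varepsilon\|\le C\|v\|_{T/2}+CT^{-9}\|\tilde\phi\|,$$
$$\|\tilde\phi^\iota\|\le2\|v\|_{T/2}+CT^{1/2+\delta}\|\tilde\phi^\varepsilon\|+T^{-10}\|\tilde\phi\|.$$
Together these give
$$\sqrt T\|\tilde\phi^\varepsilon\|\le C\|v\|_{T/2},\qquad\|\tilde\phi\|\le CT^\delta\|v\|_{T/2}.\tag{8}$$

For (i), note that $\psi=\chi^{-1}(\Lambda')^{-1}\tilde\phi$, and that the coefficients of $\chi^{-1}$ and $\Lambda^{-1}$ up to lag $T$ are moderate. By Lemma A.2(i), the lags up to $\tau$ carry at least half of $\|\psi\|$. Now use (8).

For (ii), write $\phi^\varepsilon=\tilde\phi^\varepsilon-(\chi-1)\phi^\varepsilon$. Since $\sum_{j=1}^h|\chi_j|\le(7hd/M)^{1/2}\le1/2$, Young's inequality and (8) give the claim.

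For (iii), Cauchy–Schwarz gives $|v_T-\tilde v_T|^2\le(7d/M)\|v\|^2$. Apply Lemma A.2(ii) to $\tilde\phi^\varepsilon$, with $c_j=\varepsilon_{T-j}'$ and $J=\tau$. The norm of a Hankel matrix is at most the supremum of the Fourier sum of its entries, so Lemma A.3(b) allows $c_*=CT^\delta$. The term at lag zero is at most $CT^\delta\|\tilde\phi^\varepsilon\|$, and the lags beyond $\tau$ contribute at most $T^{-9}\|\tilde\phi\|$. By (8),
$$|\tilde v_T|^2\le CT^{2\delta-1}K(\log T)^2\|v\|^2\le C(d/M)\|v\|^2 .\qquad∎$$

Part (i) also shows that all regressions in the procedure have linearly independent controls.

**Lemma A.5 (Uniform martingale bound).** *Fix the constant in the definition of "moderate". Consider all real sequences*
$$v=\psi(L)'x+w_1'(y-u)+w_2'(\varepsilon-u)+w_3f,$$
*where $\psi$ is a real filter defining an element of $V_S$, $S$ is a conjugation-closed multiset from $\mathcal G$ with $|S|\le K+1$, and $\psi,w_1,w_2,w_3$ are moderate. With probability tending to one, for all such $v$ and for $N'\in\{N,T\}$,*
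$$\Big\|\sum_{t\le N'}u_tv_t\Big\|\le\kappa(\|v\|_{N'}+1),\qquad\Big|\sum_{t\le N}\xi_tv_t\Big|\le\kappa\sqrt h\,\sigma(\|v\|_N+1).$$

*Proof.* There are $\exp\{O(K\log T)\}$ multisets $S$. For each, expand $\psi$ in an orthonormal basis of its $O(K)$-dimensional space of filters. There is then a nonrandom net of coefficients, of total size $\exp\{O(Kd\log T)\}$, that approximates every $v$ within $1/T$ on the event of Lemma A.3. For each point of the net, $v_t$ is $\mathcal F_{t-1}$-measurable.

For any predictable $\zeta_t\in\mathbb R^n$ and real $\lambda$, the process
$$\exp\Big(\lambda\sum_tu_t'\zeta_t-\frac{\lambda^2}2\sum_t\big[(u_t'\zeta_t)^2+E\{(u_t'\zeta_t)^2\mid\mathcal F_{t-1}\}\big]\Big)$$
is a supermartingale, because $e^{x-x^2/2}\le1+x+x^2/2$ (Bercu and Touati, 2008). For the first claim, take $\zeta_t$ equal to $v_t\mathbb 1(t\le N')$ times a coordinate vector. For the second, take
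$$\zeta_t=\frac1{\sqrt h\,\sigma}\sum_{\ell=1}^h\beta_{h-\ell}\,v_{t-\ell}\mathbb 1(1\le t-\ell\le N).$$
In both cases $\|\zeta\|\le\bar v$, where $\bar v$ denotes the relevant norm of $v$.

Take a union bound over the net and over $\lambda=\pm2^{-i}$, $0\le i\le Cd\log T$. By Lemma A.3(a), with probability tending to one,
$$\Big|\lambda\sum_tu_t'\zeta_t\Big|\le\lambda^2T^{2\delta}\bar v^2+CKd\log T$$
in all these cases. Choose $|\lambda|$ within a factor of two of $1/(\bar v+1)$. Since $T^{2\delta}+Kd\log T=o(\kappa)$, both claims hold on the net with $o(\kappa)$ in place of $\kappa$. Passing to general $v$ changes $\sum_tu_t'\zeta_t$ by at most $\|u\|/T\le1$. ∎

The next lemma is the main step. Let $\mathcal E_S$ be the orthogonal complement of $V_S$ in $W_S$, and let $\Pi_{\mathcal E}$ be the projection on it.

**Lemma A.6 (One pole versus many).** *There is $c_0>0$ with the following property. Let $S$ be a multiset from $\mathcal G$ with $|S|\le K+1$. Suppose $g\ge d/M$ satisfies*
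$$\|\Pi_{\mathcal E}v\|^2\le g\|v\|^2\quad\text{for all }v\in V_{S+\lambda},\ \lambda\in\mathcal G.\tag{9}$$
*Let $J$ be a power of two with $4d\le J\le c_0/g$. Let $S_1$ consist of any $d$ complex numbers of modulus at most $e^{-4d/J}$. Then*
$$\|\Pi_{\mathcal E}v\|^2\le Cgd(\log T)^2\|v\|^2\quad\text{for all }v\in V_{S+S_1}.$$

*Proof.* Take $c_0\le1/4$. Then $J\le M$, so Lemma A.4 applies to $S+S_1$. Write $W=W_S$ and $V=V_S$.

*Step 1: Removing the poles already selected.* Let $V^-\subset W$ be the subspace defined by $\deg\pi<|S|$, so that $LV^-=V$. By Lemma A.4(i), both $V$ and $V^-$ have codimension $n+1$ in $W$. Choose a unitary map $O$ of $\mathbb C^{T+1}$ that fixes $W^\perp$ pointwise and maps $V$ onto $V^-$. Define a contraction on $V^\perp$ by
$$A=\Pi_{V^\perp}LO .$$
Let $\Xi:\mathbb C^{n+1}\to\mathcal E_S$ be a linear isometry.

Let $\tilde W\supset W$ be a subspace, and let $v\in V^\perp$. Since $Ov-v\in W$ and $V\subset L\tilde W$, we have $Av-Lv\in L\tilde W$. Also,
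$$L\tilde W\cap V^\perp=\Pi_{V^\perp}LO\tilde W=A(\tilde W\cap V^\perp).$$
Consequently,
$$(1-\lambda L)v\in L\tilde W\iff(1-\lambda A)v\in A(\tilde W\cap V^\perp).$$
Apply this with $\tilde W=W_{S+S'}$, and use (3). Induction on $|S'|$ gives, for any multiset $S'$ in the open unit disc,
$$W_{S+S'}\cap V^\perp=\Big\{\sum_{j\ge0}A^j\Xi\psi_j:\ \psi=\pi/q_{S'},\ \deg\pi\le|S'|\Big\},\tag{10}$$
and the same formula for $V_{S+S'}\cap V^\perp$ with the restriction $\pi(0)=0$. The filters in (10) have order $|S'|$, however large $S$ is.

We have $\|Lv\|^2=\|v\|^2-|v_T|^2$. For $v\in W_{S+S_1}\cap V^\perp$, the vector $Ov$ is orthogonal to $V^-$, so Lemma A.4(iii) gives
$$\|Av\|^2=\min_{w\in V^-}\|L(Ov-w)\|^2\ge(1-Cg)\|v\|^2.\tag{11}$$

*Step 2: Consequences of (9).* Put $c_j=\Xi^*A^j\Xi$ and $c(\lambda)=\sum_{j\ge1}c_j\lambda^j$. Let $\lambda\in\mathcal G$ have modulus $e^{-1/m}$ with $m\le J$, and let $w$ be a unit vector. By (10), $v=\sum_{j\ge1}\lambda^jA^j\Xi w$ belongs to $V_{S+\lambda}$. From $v=\lambda A(\Xi w+v)$ and (9),
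$$\frac2m\|v\|^2\le(e^{2/m}-1)\|v\|^2\le1+2\sqrt g\,\|v\|.$$
Since $gm\le1/4$, this forces $\|v\|^2\le m$. As $c(\lambda)w=\Xi^*v$, we conclude that $\|c(\lambda)\|\le\sqrt{gm}$.

The values of $c(\lambda)$ at the $T$ grid points of modulus $e^{-1/m}$ are the diagonal blocks, in the Fourier basis, of a block circulant matrix of order $T$. That matrix has norm at most $\sqrt{gm}$. Because $\|c_j\|\le1$, its $(i,j)$ block for $0\le i,j<2m$ is
$$c_{i-j}e^{-(i-j)/m}\mathbb 1(i>j)+O(e^{-T/(2m)}).$$
Conjugating this submatrix by $\operatorname{diag}(e^{i/m})$ gives
$$\big\|\big(c_{i-j}\mathbb 1(i>j)\big)_{0\le i,j<2m}\big\|\le C\sqrt{gm},\qquad m=1,2,4,\dots,J.\tag{12}$$
The Hankel matrix $(c_{i+j+1})_{0\le i,j<m}$ is a corner of this matrix with its block columns reversed. It therefore obeys the same bound.

*Step 3: Adding $d$ poles.* Subtracting the projection of $v$ on $V$ leaves $\Pi_{\mathcal E}v$ unchanged and does not increase $\|v\|$. So by (10) we may assume that $v=\sum_{j\ge1}A^j\Xi\psi_j$, where $\psi=\pi/q_{S_1}$, $\psi_0=0$, and $\|\psi\|=1$.

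Lemma A.2(i), with $k=d$ and $m=J/(4d)$, gives $\sum_{j>J}\|\psi_j\|\le T^{-10}$. Lemma A.2(ii), applied to each row of the $c_j$, then gives
$$\|\Pi_{\mathcal E}v\|=\Big\|\sum_jc_j\psi_j\Big\|\le C\sqrt{gd}\,\log T .$$

It remains to show that $\|v\|^2\ge1/2$. Let $v^{(i)}=\sum_{j\ge0}A^j\Xi\psi_{i+j}$, so that $v^{(0)}=v$. The shifted filter again has denominator $q_{S_1}$ and numerator degree at most $d$. Hence (11) applies to every $v^{(i)}$. From $v^{(i)}=\Xi\psi_i+Av^{(i+1)}$,
$$\|v^{(i)}\|^2=\|\psi_i\|^2+2\operatorname{Re}\sum_{j\ge1}\psi_i^*c_j\psi_{i+j}+\|Av^{(i+1)}\|^2.$$
Sum this identity from any starting index up to $J$. By (12) with $m=J$ and the tail bound, the cross terms total at most $C\sqrt{c_0}+o(1)$ in absolute value. Also $\|v^{(J+1)}\|=o(1)$. Since $A$ is a contraction, $\|v^{(i)}\|^2\le2$ for all $i\le J+1$ if $c_0$ is small. Summing from zero and using (11) now gives
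$$\|v\|^2\ge1-C\sqrt{c_0}-2Cg(J+1)-o(1)\ge1/2,$$
again if $c_0$ is small. ∎

**Lemma A.7 (Recovery of the innovations).** *With probability tending to one, $\|\hat u(\hat S)-u\|\le C\kappa$.*

*Proof.* Let $S$ be a multiset visited by the algorithm, and let $G$ be the largest reduction in $Q$ available in one step. The space $\mathcal E_S$ is spanned by the columns of $\hat u(S)$ and by $\iota$. The latter is orthogonal to those columns and to every $V_{S'}$. Adding a conjugation-closed multiset $S'$ lowers $Q$ by $-\sum_{i\le n}\log(1-r_i^2)$, where the $r_i$ are the uncentered canonical correlations between $\hat u(S)$ and $V_{S+S'}$. Hence (9) holds with $g=G+d/M$.

Suppose $G\le c_1/(d\log^2T)$, for a small constant $c_1$. Take the power of two $J\in(c_0/(2g),c_0/g]$, which is at least $4d$. Let $S_1$ be the eigenvalues of $F-BH$ multiplied by $e^{-4d/J}$. By Lemma A.6, the squared canonical correlations with $V_{S+S_1}$ are at most $Cgd\log^2T\le1/2$. Therefore
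$$Q(S)-Q(S+S_1)\le Cgd\log^2T.$$

Let $\chi(z)=b(z)/b(e^{-4d/J}z)$. The filter $\chi\Lambda^{-1}$ has denominator $q_{S_1}$, numerator degree at most $d$, and constant term $I$. So each column of $y-\chi(L)\varepsilon$ lies in $V_{S_1}$. By Lemma A.2(iii), the residual cross-product matrix for $S+S_1$ is at most $e^{8d^2/J}\varepsilon'\varepsilon$. With $Q^*=\log\det\varepsilon'\varepsilon$, this gives $Q(S+S_1)\le Q^*+Cd^2g$. We have shown that
$$Q(S)-Q^*\le C_1d^2(G+d/M)\quad\text{whenever }G\le c_1/(d\log^2T).\tag{13}$$

As long as $Q(S)-Q^*>2C_1d^3/M$, each step therefore lowers $Q$ by at least
$$c\min\Big\{\frac1{d\log^2T},\ \frac{Q(S)-Q^*}{d^2}\Big\}.$$
Initially $Q(S)-Q^*\le Cd\log T$, because $y$ is moderate and $\varepsilon'\varepsilon\succeq cTI$. The level $2C_1d^3/M$ is thus reached within $O(d^2\log^3T)=o(K)$ steps, unless the algorithm stops first. If it stops first, then $G\le\bar g=O(1/M)$, and (13) applies. In either case,
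$$Q(\hat S)\le Q^*+Cd^3/M\le Q^*+C\kappa^2/T.$$
Since $\|\varepsilon-u\|\le C\kappa$, Lemma A.5 gives $\|\varepsilon'\varepsilon-u'u\|\le C\kappa^2$. Hence
$$Q(\hat S)\le\log\det u'u+C\kappa^2/T.\tag{14}$$

Let $\Delta=\hat u(\hat S)-u$. By Lemmas A.4(i) and A.5, $|w'u'\Delta w|\le\kappa(\|\Delta w\|+1)$ for all real unit vectors $w$. It follows that
$$\hat u(\hat S)'\hat u(\hat S)\succeq u'u-C\kappa^2I+\tfrac12\Delta'\Delta.$$
Thus $Q(\hat S)\ge\log\det u'u-C\kappa^2/T+\log(1+c\|\Delta\|^2/T)$. Comparing with (14), and noting that $\kappa^2/T\to0$, proves the lemma. ∎

**Lemma A.8 (The same controls serve at horizon $h$).** *With probability tending to one, $\min_{v\in V_{\hat S}}\|f-v\|_N\le C\kappa T^\delta\sqrt h\,\sigma$.*

*Proof.* Write $\hat u=\hat u(\hat S)=u+\Delta$ and $(\hat u_t',\iota_t)'=\Psi(L)x_t$. The fitted filter $\Psi$ has constant term $I$ and last row $(0,\dots,0,1)$, and $q_{\hat S}\Psi$ is a polynomial of degree at most $|\hat S|$. Let $\Psi_{11}$ be its upper left $n\times n$ block. Let $\check\beta_j'$ be the first row of the $j$-th coefficient of $\Psi_{11}^{-1}$.

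By Lemma A.7, $\|\hat u-\varepsilon\|\le C\kappa$. Apply Lemma A.4(ii) to the columns of $\hat u-\varepsilon$. It shows that the coefficients of $\Psi_{11}\Theta^\circ-I$ up to lag $h$ have total squared norm at most $C\kappa^2/T$. Hence $\Psi_{11}\Theta=I+R$, where $R_0=0$ and
$$\sum_{j\le h}\|R_j\|\le C\kappa\sqrt{h/T}=o(1).$$
Since $\beta_j-\check\beta_j=\sum_{i=1}^jR_i'\check\beta_{j-i}$, Young's inequality gives
$$\sum_{j<h}\|\check\beta_j\|^2\le4\sigma^2,\qquad\sum_{j\le h}\|\check\beta_j-\beta_j\|^2\le C\sigma^2\kappa^2h/T.\tag{15}$$

Let $\Gamma$ be the Taylor polynomial of $\Psi^{-1}$ of degree $h$. The polynomial $q_{\hat S}(I-\Gamma\Psi)$ has degree at most $|\hat S|+h$ and is divisible by $z^{h+1}$. Therefore
$$t\mapsto y_{1,t+h}-\sum_{j\le h}\check\beta_j'\hat u_{t+h-j}$$
agrees on $1\le t\le N$ with an element of $V_{\hat S}$. The terms in $\iota$ vanish at these dates. The columns of $y-\hat u$ also lie in $V_{\hat S}$. So, up to an element of $V_{\hat S}$, $f_t$ equals
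$$\sum_{j\le h}(\check\beta_j-\beta_j)'u_{t+h-j}+\sum_{j<h}\check\beta_j'\Delta_{t+h-j}+(\check\beta_h-\beta_h)'\Delta_t .$$
By (7) and (15), the first term has norm at most $C\kappa T^\delta\sqrt h\,\sigma$. By Young's inequality, (15), and Lemma A.7, the other two have norm at most $C\kappa\sqrt h\,\sigma$. ∎

## Appendix B: Proof of Proposition 2

The log likelihood ratio of $\rho=1+c/T$ against $\rho=1$ is $c\mathcal S_T-c^2\mathcal I_T/2$, where
$$\mathcal S_T=T^{-1}\sum_ty_{t-1}(y_t-y_{t-1}),\qquad\mathcal I_T=T^{-2}\sum_ty_{t-1}^2.$$
Under $\rho=1$, this pair converges in law to $(\mathcal S,\mathcal I)=(\int_0^1W\,dW,\int_0^1W^2)$, with $W$ a Brownian motion. The variable $\mathcal L_c=\exp(c\mathcal S-c^2\mathcal I/2)$ is the density of the Ornstein–Uhlenbeck process with parameter $c$ relative to $W$. It is positive with mean one, so the laws for different $c$ are mutually contiguous.

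Put $Z_T=\tilde\beta_T/\tilde s_T$ and $D_T=1/\tilde s_T$. We have $(1+c/T)^{h_T}\to e^{rc}$. The hypothesis at two values of $c$, together with contiguity, makes $(Z_T,D_T)$ tight under $\rho=1$. Consider any subsequence along which $(Z_T,D_T,\mathcal S_T,\mathcal I_T)$ converges in law to some $(Z,D,\mathcal S,\mathcal I)$. Then $D\ge0$, and we must show that $D=0$ almost surely.

Fix $\lambda>0$ and define
$$\varphi(c)=E\big[\exp\{i\lambda(Z-e^{rc}D)\}\,\mathcal L_c\big].$$
By Le Cam's third lemma, $\varphi(c)=e^{-\lambda^2/2}$ on the given interval.

Now let $c$ be complex. If its imaginary part is small and nonpositive, then $\operatorname{Im}e^{rc}\le0$, so the first factor has modulus at most one. If $x$ is real, $|\operatorname{Re}c-x|\le\epsilon$, and $|\operatorname{Im}c|\le\epsilon$, then
$$|\mathcal L_c|\le(\mathcal L_{x-\epsilon}+\mathcal L_{x+\epsilon})e^{\epsilon^2\mathcal I}.$$
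Under each Ornstein–Uhlenbeck law, $\mathcal I$ is the squared $L^2$ norm of a centered Gaussian process, and its mean is locally bounded in the parameter. The right side is therefore integrable for all $x$ in a bounded interval, provided $\epsilon$ is small.

It follows that $\varphi$ is holomorphic in a thin rectangle below any bounded real interval, and continuous up to that interval. By Schwarz reflection and the identity theorem, $\varphi(c)=e^{-\lambda^2/2}$ for all real $c$. Negative $\lambda$ follow by conjugation. Thus $Z-e^{rc}D$ is standard normal under the measure with density $\mathcal L_c$, for every real $c$.

Suppose $P(D>0)>0$. Then, for some finite $R$, the event
$$\mathcal D=\{D\ge1/R,\ |Z|\le R,\ |\mathcal S|\le R,\ \mathcal I\le R\}$$
has positive probability. For all $c>0$,
$$P(\mathcal D)\,e^{-cR-c^2R/2}\le E(\mathcal L_c\mathbb 1_{\mathcal D})\le\Phi(R-e^{rc}/R).$$
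The right side decays doubly exponentially in $c$, which gives a contradiction for large $c$. ∎

## Appendix C: Verification of Definition 1 Under Long Memory

For a probability measure $\mu$ on $[0,1]$, let $g_\mu(z)=\int(1-\rho z)^{-1}\mu(d\rho)$. If $\mu$ is the Beta$(d_0,1-d_0)$ law with $0<d_0<1$, then $g_\mu(z)=(1-z)^{-d_0}$. Point masses at zero and one give the cases $d_0=0$ and $d_0=1$. Products and inverses then give every order of fractional integration.

**Lemma C.1.** *Let $\Theta(z)$ be a product of a bounded number of factors. Suppose each factor is one of the following:*

- *the transfer function $\Theta^\circ$ of a system with bounded dimension and norms that satisfies Definition 1(2);*
- *a diagonal matrix with entries of the form $g_\mu$ or $1/g_\mu$.*

*Then, for all large $T$ and uniformly over such products, the process $y_t=\sum_{j<t}\Theta_ju_{t-j}$ has a representation (1) in $\mathcal M_T$, with the same impulse responses at horizons below $T$.*

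*Proof.* Fix a large constant $A$, and let $i_0=\lceil(A+1)\log_2T\rceil$. Divide $[0,1]$ into the intervals $[1-2^{-i},1-2^{-i-1})$, $0\le i<i_0$, and $[1-2^{-i_0},1]$.

Move the mass of the last interval to the point one. This changes each moment of order at most $T$ by at most $T^{-A}$. On each other interval, Carathéodory's theorem lets us replace $\mu$ by a positive measure with at most $k+1$ atoms and the same moments of orders $0,\dots,k$. Every power $\rho^j$ is bounded by one on the complex disc with the same center as the interval and three times its radius. Its Taylor polynomial of degree $k$ therefore has error at most $3^{-k}$ on the interval.

Taking $k$ of order $\log T$, we obtain $g^\circ(z)=\sum_iw_i/(1-\rho_iz)$ with $O(\log^2T)$ atoms. Its coefficients up to lag $T$ are within $O(T^{-A})$ of those of $g_\mu$. It has the realization $F=\operatorname{diag}(\rho_i)$, $B=(1,\dots,1)'$, $H=(w_i\rho_i)_i$, and
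$$\det\{I-z(F-BH)\}=\det(I-zF)\,g^\circ(z).$$
Both $g_\mu$ and $g^\circ$ have real part at least $1/2$ in the open unit disc. So this realization satisfies Definition 1(2), and the coefficients of $g_\mu$, $g^\circ$, and their reciprocals are bounded by two.

Inverting a system exchanges $F$ and $F-BH$. Connecting systems in series makes both matrices block triangular. Replacing each $g_\mu$ by its approximation therefore gives a system $\Theta^\circ$ of dimension $O(\log^2T)$ that satisfies parts 1 and 2 of Definition 1.

All factors and their inverses have coefficients that are polynomially bounded up to lag $T$. Hence the norms of the coefficients of $(\Theta^\circ)^{-1}\Theta-I$ at lags below $T$ sum to $O(T^{C-A})$, where $C$ does not depend on $A$. Take these coefficients as the $\alpha_j$, and choose $A>C+1$. ∎
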